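# A half-storage reorthogonalization scheme for skew-symmetric Lanczos bidiagonalization, and lower bounds on storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-step skew-symmetric Lanczos bidiagonalization generates $2m+1$ vectors with $2m$ matrix-vector products. In finite precision the left and right vectors must be kept orthogonal to each other as well as among themselves, and the existing algorithms store both sets for this purpose. We give a scheme that holds at most $m+6$ vectors and uses no extra products. Suppose that $\|A\|\le1$, that the computed recurrence coefficients are at least $\tau$, and that the precision satisfies $\varepsilon\le c\,\tau^7/m^2$ for an absolute constant $c$. Then all the vectors, including the erased ones, remain orthogonal and biorthogonal to the level $O(\varepsilon/\tau^3)$, and the computed bidiagonal matrix is exact for a skew-symmetric matrix within $24\sqrt m\,\varepsilon$ of $A$.

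We also prove lower bounds for schemes that create vectors only by products and linear combinations. Let $\tau\le1/8$ and $L=\lceil\log(1/\varepsilon)/\log(1/(2\tau))\rceil$. Without extra products, such a scheme needs $m-L$ stored vectors in the worst case to deliver a basis with condition number below 2. For symmetric matrices it needs $2m-L$. Finally, for schemes that deliver the vectors in order, and in an explicit asymptotic range of parameters, reducing the storage to $r$ vectors costs $\Theta(m^2/(Lr))$ extra products on our family of hard matrices.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be large and satisfy $A^T=-A$. The skew-symmetric Lanczos bidiagonalization (SSLBD) method of Huang and Jia [12] approximates its extreme eigenpairs in real arithmetic. After $m$ steps it has produced left Lanczos vectors $P_m=[p_1,\dots,p_m]$, right Lanczos vectors $Q_{m+1}=[q_1,\dots,q_{m+1}]$ and a bidiagonal matrix $B_m$. In exact arithmetic each set is orthonormal, and skew-symmetry forces the additional *biorthogonality* $P_m^TQ_{m+1}=0$.

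Rounding errors destroy these relations. For the bidiagonalization of a general matrix, one can reorthogonalize one set and discard the other, as proposed by Simon and Zha [20] and analyzed by Barlow [2]. For a skew-symmetric matrix, Huang and Jia observed duplicate eigenvalue approximations even when both sets are kept orthonormal. They therefore reorthogonalize each set against itself and against the other. Their algorithm and its extension to matrix pairs [11] store all $2m+1$ vectors.

This raises the question that we study. *Does biorthogonality really double the storage, and how many vectors must be stored to maintain it?*

Earlier ways of saving storage do not settle this question. Periodic, selective and partial reorthogonalization [8, 17, 19] save arithmetic but access the whole basis. Daužickaitė et al. [6] study reorthogonalization within a fixed memory budget. Their error bounds are expressed through the level of orthogonality that is actually attained. Casulli, Kressner and Shao [4] compress the basis to the part relevant to a few wanted eigenvalues. Greenbaum's theory [7] describes the process after orthogonality has been lost. Mehrmann and Watkins [14] maintain a related isotropy condition with one stored set, but there the second set is a signed permutation of the first. Here, passing from one set to the other requires products with $A$.

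We show that biorthogonality does not double the storage, provided that the process stays away from breakdown and the precision is sufficiently high. It is enough to keep $(q_i,p_i)$ for odd $i$, together with a few recent vectors. The loss of orthogonality of the next vector can be computed, with its signs, *before* the next product is formed. The part of the correction that lies along erased vectors can then be passed through that product. Theorems 4.3 and 4.4 give the error analysis, which does not involve the condition number of $A$.

We then consider all schemes based on products and linear combinations. Theorem 5.2 shows that, without extra products, the storage $m$ is optimal in the worst case up to the additive term $L+6$. Theorem 5.4 shows that the symmetric Lanczos process needs essentially all $2m$ vectors. Thus the factor of two is gained from skew-symmetry. Theorem 5.5 and Corollary 5.6 give the price of still smaller storage for schemes that deliver their vectors in order. We are not aware of earlier lower bounds of this kind.

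Several ingredients have precedents.

- The recurrence for inner products goes back to Paige [16] and Simon [19], and its skew-symmetric form is in [12]. There it is used to estimate magnitudes.
- Correcting two consecutive vectors periodically is due to Grcar [8]. Delaying reorthogonalization past a product has been used to reduce communication [10].
- Checkpointed pairs have been used to regenerate the basis in two-pass methods [5, §6.3].
- Solving the recurrence sideways is a discrete form of a standard argument for the one-dimensional wave equation; see [21].
- The lower bounds use a resisting oracle in the sense of [15]. They resemble the uncertainty threshold principle of control theory [1].

Section 2 recalls the process and fixes the arithmetic model. Section 3 describes the new scheme, Section 4 analyzes it, and Section 5 contains the lower bounds. Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the $i$th coordinate vector. We set $\operatorname{cond}(V)=\|V\|/\sigma_{\min}(V)$, which is infinite when the columns of $V$ are dependent. Throughout, $N=2m+1$, and $A$ is scaled so that $\|A\|\le1$.

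## 2. Preliminaries

In exact arithmetic the SSLBD process satisfies
$$
Aq_i=\beta_ip_i+\gamma_{i-1}p_{i-1},\qquad Ap_i=-\beta_iq_i-\gamma_iq_{i+1},
$$
and $B_m$ has diagonal $\beta_1,\dots,\beta_m$ and superdiagonal $\gamma_1,\dots,\gamma_{m-1}$. Put
$$
v_{2i-1}=(-1)^{i-1}q_i,\quad v_{2i}=(-1)^{i-1}p_i,\quad b_{2i-1}=\beta_i,\quad b_{2i}=\gamma_i .
$$
The two recurrences then merge into the skew-symmetric Lanczos recurrence (cf. [9])
$$
Av_j=b_jv_{j+1}-b_{j-1}v_{j-1},\qquad j=1,\dots,2m. \tag{2.1}
$$
Here $b_0=0$ and $v_0=0$. From now on a *step* means one step of (2.1). Let $V_j=[v_1,\dots,v_j]$, and let $\omega_{it}$ be the entries of $V_N^TV_N-I$, with $\omega_{it}=0$ if an index is zero. Entries with $i-t$ even measure the loss of orthogonality, and those with $i-t$ odd measure the loss of biorthogonality.

We use the following model of arithmetic with precision $0<\varepsilon<1$.

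- A product $Ax$ has an error of norm at most $\varepsilon\|x\|$.
- An inner product $x^Ty$ has an error of at most $\varepsilon\|x\|\|y\|$.
- A linear combination $\sum c_ix_i$ of vectors or scalars has an error of at most $\varepsilon\sum|c_i|\|x_i\|$. The $c_i$ are stored scalars or quotients of two such scalars.
- Normalizing $w\ne0$ returns $b>0$ and $v$ with $\|bv-w\|\le\varepsilon\|w\|$ and $|\|v\|^2-1|\le\varepsilon$. The starting vector $v_1$ also satisfies the last inequality.

Barring underflow and overflow, floating point arithmetic with unit roundoff $\mathbf u$ satisfies this model with $\varepsilon=O(n^{3/2}\mathbf u)$ [13].

Our scheme will satisfy a perturbed form of (2.1),
$$
Av_t=b_tv_{t+1}-b_{t-1}v_{t-1}+V_tg_t+f_t, \tag{2.2}
$$
where $g_t=(g_{1t},\dots,g_{tt})^T$ is known and $f_t$ is an unknown error.

**Lemma 2.1.** *Suppose that (2.2) holds for $t\le J$, with $\|f_t\|\le8\varepsilon$, $\|g_t\|_\infty\le4\delta$ and $\|v_t\|\le1.01$. Suppose also that $|\omega_{it}|\le\delta$ for $i,t\le J$, and that $4J\delta^2\le\varepsilon$. Then, for $t\le J$,*
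$$
|b_t\omega_{i,t+1}-b_{t-1}\omega_{i,t-1}+b_i\omega_{i+1,t}-b_{i-1}\omega_{i-1,t}+g_{it}|\le20\varepsilon\qquad(i<t), \tag{2.3}
$$
$$
|b_t\omega_{t,t+1}-b_{t-1}\omega_{t,t-1}+g_{tt}|\le20\varepsilon . \tag{2.4}
$$

*Proof.* Let $T$ be the skew-symmetric tridiagonal matrix with $T_{t+1,t}=b_t$, and set $g_{it}=0$ for $i>t$. For $i,t\le J$, (2.2) gives
$$
v_i^TAv_t=T_{it}+b_t\omega_{i,t+1}-b_{t-1}\omega_{i,t-1}+g_{it}+\zeta_{it},
$$
with $|\zeta_{it}|\le4J\delta^2+8.08\varepsilon\le10\varepsilon$. Insert this into $v_i^TAv_t+v_t^TAv_i=0$ and into $v_t^TAv_t=0$. ∎

## 3. The SSLBD process with reduced storage

The scheme has two integer parameters, $d\ge1$ and $s\ge0$. The half-storage case is $d=1$, $s=0$. Put $D=2d+2$. At step $j$ we keep the vectors with indices in
$$
M_j=\{1\le i\le j:\ i\equiv1,2\pmod D\ \text{ or }\ i>j-D\}.
$$
Thus we keep every $(d+1)$st pair $(q_i,p_i)$ and the last $D$ vectors. Since $M_{j+1}\subset M_j\cup\{j+1\}$, an erased vector is never requested again.

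For $i\le j$, let $\rho(i)\le d$ be the distance from $i$ to $M_j$. If $i\notin M_j$, choose a nearest element of $M_j$, and let $i'$ and $i''$ be the first and second neighbors of $i$ in that direction. When such an $i$ exists, every maximal run of consecutive indices in $M_j$ has length at least two. Hence
$$
\rho(i'),\ \rho(i'')\le\rho(i)-1,\qquad i'\le j-D+1,\qquad i''\le j-D+2. \tag{3.1}
$$

### 3.1. Predicting the loss of orthogonality

At step $j$ we compute estimates $\hat\omega_{it}$ of $\omega_{it}$ in three phases. To *solve* (2.3) for an entry means to set the expression inside the absolute value to zero, using estimates for the other three entries.

1. *Measurement.* For $i\in M_j$ and $\max\{1,j-2d-1\}\le t\le j$, both $v_i$ and $v_t$ are in memory. Let $\hat\omega_{it}$ be their computed inner product if $i\ne t$, and put $\hat\omega_{tt}=0$.
2. *Sideways sweeps.* For $k=1,\dots,d$ in turn, take all $i$ with $\rho(i)=k$ and all $t$ with $j-2d-1+k\le t\le j-k$. Solve (2.3), written at $(i',t)$, for $\hat\omega_{it}$.
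3. *Forward sweeps.* For $t=j-d,\dots,j-1$ in turn, take all $i\le j$ with $i\notin M_j$. Solve (2.3), written at $(i,t)$, for $\hat\omega_{i,t+1}$.

The $k$th sideways sweep uses $\hat\omega_{i',t\pm1}$ and $\hat\omega_{i'',t}$. By (3.1) these are already available, and $i'<t<j$. After phase 2, the columns $t=j-d-1$ and $t=j-d$ are known in all rows $i\le j$. After phase 3, so are the columns $j-1$ and $j$. If nothing has been erased, phases 2 and 3 are void.

We now choose $g_j$ so that (2.3) and (2.4) predict $\omega_{i,j+1}=0$:
$$
g_{ij}=b_{j-1}\hat\omega_{i,j-1}-b_i\hat\omega_{i+1,j}+b_{i-1}\hat\omega_{i-1,j}\quad(i<j),\qquad g_{jj}=b_{j-1}\hat\omega_{j,j-1}. \tag{3.2}
$$
Neither $b_j$ nor $Av_j$ occurs in this formula.

### 3.2. Applying the correction

We have to subtract $V_jg_j$, although some columns of $V_j$ have been erased. Define substitutes by $\tilde v_i=v_i$ for $i\in M_j$, and otherwise by
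$$
\tilde v_i=\lambda_iA\tilde v_{i'}+\mu_i\tilde v_{i''},\qquad
(\lambda_i,\mu_i)=\begin{cases}(1/b_{i-1},\ b_{i-2}/b_{i-1}),&i'=i-1,\\ (-1/b_i,\ b_{i+1}/b_i),&i'=i+1.\end{cases} \tag{3.3}
$$
This is (2.1) at index $i'$, solved for $v_i$. The substitutes are never formed. By induction on $\rho(i)$,
$$
\tilde v_i=\sum_{k=0}^dA^kV_jh_k(i),
$$
where the coefficient vectors $h_k(i)\in\mathbb R^j$ are supported on $M_j$. For $i\in M_j$ we have $h_0(i)=e_i$ and $h_k(i)=0$ for $k\ge1$. Otherwise,
$$
h_k(i)=\lambda_ih_{k-1}(i')+\mu_ih_k(i''),\qquad h_{-1}=0.
$$
Define
$$
z_k=V_j\sum_{i\le j}g_{ij}h_k(i),\qquad y=z_1+A\bigl(z_2+\dots+A(z_{d-1}+Az_d)\bigr), \tag{3.4}
$$
with $y=z_1$ when $d=1$. These formulas use only stored vectors, and in exact arithmetic
$$
\sum_{i\le j}g_{ij}\tilde v_i=z_0+Ay. \tag{3.5}
$$
The product $Ay$ is merged with the product that the step needs in any case.

> **Algorithm 1.** For $j=1,\dots,2m$:
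>
> 1. If $j\equiv1,2\pmod{s+2}$, call the step *corrected*, and compute $g_j$, $y$ and $z_0$ from (3.2) and (3.4). Otherwise call it *plain*, and set $g_j=0$ and $y=z_0=0$.
> 2. Compute $w=A(v_j-y)+b_{j-1}v_{j-1}-z_0$.
> 3. Normalize $w$ to obtain $b_j$ and $v_{j+1}$.
> 4. Erase the vectors whose indices are not in $M_{j+1}$.

If the $z_k$ are formed one at a time, three work vectors suffice. Forming $y$ takes $d-1$ products. The algorithm therefore uses at most
$$
2\Bigl\lceil\frac m{d+1}\Bigr\rceil+2d+3\ \text{ vectors}\qquad\text{and}\qquad 2(d-1)\Bigl\lceil\frac{2m}{s+2}\Bigr\rceil\ \text{ extra products}. \tag{3.6}
$$
For $d=1$ this means at most $m+6$ vectors and no extra products.

**Remark 1.** One could try to store $Q_m$ instead and use $P_m=AQ_mB_m^{-1}$. That would bring $\|B_m^{-1}\|$ into the correction. With alternate pairs, every erased vector is adjacent to a stored pair, and only the reciprocal of a single $b_i$ enters (3.3).

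## 4. A rounding error analysis

Fix $0<\tau\le1$, and put
$$
\kappa=5/\tau,\qquad \delta_0=20\kappa^{2d}\varepsilon,\qquad \delta=\kappa^{s+1}\delta_0 .
$$
Throughout this section we assume that
$$
10^4N^2\kappa^{5d+2s+2}\varepsilon\le1. \tag{4.1}
$$
Direct substitution gives
$$
20N^2\kappa^d\delta^2\le0.8\,\varepsilon,\qquad 4.04\,N\kappa^d\delta\le10^{-3}\kappa^{-2d}. \tag{4.2}
$$
In particular, $4N\delta^2\le\varepsilon$ and $N\delta\le10^{-3}$. Also, every computed $v_i$ has norm at most $1.01$.

Let $\mathrm H(j)$ be the following statement.

- For $i,t\le j$, we have $|\omega_{it}|\le\delta$.
- For $t<j$, we have $\tau\le b_t\le1.1$ and $\|g_t\|_\infty\le4\delta$, and (2.2) holds with $\|f_t\|\le8\varepsilon$.

Let $g_j^*$ be the vector given by (3.2) when the true $\omega_{it}$ are used and the formula is evaluated exactly. We first treat the two parts of a corrected step.

**Lemma 4.1.** *If $\mathrm H(j)$ holds and step $j$ is corrected, then*
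$$
\|g_j\|_\infty\le4\delta,\qquad \|g_j-g_j^*\|_\infty\le3.3\delta_0+\varepsilon .
$$

*Proof.* The measured entries have errors below $20\varepsilon$. Suppose that all estimates available before some sweep have errors at most $\eta$, where $20\varepsilon\le\eta\le\delta$. Lemma 2.1 applies with $J=j-1$. Hence an estimate produced in this sweep has an error of at most
$$
\frac{3.3\eta+20\varepsilon+\varepsilon(6.6\delta+4\delta)}{\tau}\le\kappa\eta .
$$
The three terms come from the earlier estimates, from the right-hand side of (2.3), and from rounding.

There are $2d$ sweeps, so all errors are at most $\delta_0\le\delta/5$. Thus $|\hat\omega_{it}|\le1.2\delta$. Both claims now follow from (3.2) and $b_i\le1.1$. ∎

The estimates are rebuilt from measurements at each corrected step. Their errors therefore do not accumulate with $j$.

**Lemma 4.2.** *If $\mathrm H(j)$ holds and step $j$ is corrected, then the computed $y$ and $z_0$ satisfy*
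$$
\|y\|+\|z_0\|\le0.01,\qquad \|Ay+z_0-V_jg_j\|\le\varepsilon .
$$

*Proof.* At each index $t<j$, the computed vectors satisfy (2.1) with a residual of norm at most $4.04N\delta+8\varepsilon\le5N\delta$. Comparing with (3.3), we obtain for $i\notin M_j$
$$
\|\tilde v_i-v_i\|\le\frac{\|\tilde v_{i'}-v_{i'}\|+1.1\|\tilde v_{i''}-v_{i''}\|+5N\delta}{\tau}.
$$
Induction on $\rho(i)$ gives
$$
\|\tilde v_i-v_i\|\le5N\delta\kappa^{\rho(i)}. \tag{4.3}
$$
Since $\|g_j\|_1\le4N\delta$, the vector in (3.5) differs from $V_jg_j$ by at most $20N^2\kappa^d\delta^2\le0.8\varepsilon$.

It remains to bound the rounding errors in (3.4). The computation consists of linear combinations and products, nested to depth at most $3d$. There are $d$ levels for the $h_k(i)$, two for the $z_k$, and $2(d-1)$ for $y$.

Replace every coefficient by its absolute value, every $v_i$ by its norm, and $A$ by 1. Since $|\lambda_i|+|\mu_i|\le\kappa$, the resulting majorants of $y$ and $z_0$ have a sum of at most
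$$
1.01\kappa^d\|g_j\|_1\le10^{-3}\kappa^{-2d},
$$
by (4.2). By induction on the depth, the total rounding error is at most $(1+\varepsilon)^{3d}-1\le4d\varepsilon$ times this sum. It is therefore below $10^{-3}\varepsilon$, and both claims follow. ∎

We can now prove that the erased vectors stay orthogonal to all later ones.

**Theorem 4.3.** *Let $A^T=-A$ and $\|A\|\le1$, and assume (4.1). If the first $J\le2m$ steps of Algorithm 1 give $b_1,\dots,b_J\ge\tau$, then $\mathrm H(J+1)$ holds. In particular,*
$$
\max_{i,t\le J+1}|\omega_{it}|\le20\,(5/\tau)^{2d+s+1}\varepsilon\le\sqrt{\varepsilon/N}.
$$
*For $d=1$ and $s=0$, the first bound is $2500\,\varepsilon/\tau^3$.*

*Proof.* $\mathrm H(1)$ is clear. Assume that $\mathrm H(j)$ holds with $j\le J$. For either kind of step, $\|g_j\|_\infty\le4\delta$ and the conclusions of Lemma 4.2 hold.

The errors in forming $v_j-y$, in the product, in forming $w$, and in normalizing are at most $1.02\varepsilon$, $1.03\varepsilon$, $2.2\varepsilon$ and $2.2\varepsilon$, respectively. Adding the error $\varepsilon$ of Lemma 4.2 proves (2.2) for $t=j$, with $\|f_j\|\le8\varepsilon$.

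Lemma 2.1 now applies at $t=j$ and yields
$$
|b_j\omega_{i,j+1}-(g_{ij}^*-g_{ij})|\le20\varepsilon,\qquad i\le j.
$$
Moreover, $|\omega_{j+1,j+1}|\le\varepsilon$. Put $\bar\omega_t=\max\{20\varepsilon,\max_{i\le t}|\omega_{it}|\}$. For a corrected step, Lemma 4.1 gives
$$
\bar\omega_{j+1}\le(3.3\delta_0+21\varepsilon)/\tau\le\kappa\delta_0 .
$$
For a plain step, $\|g_j^*\|_\infty\le3.3\max\{\bar\omega_{j-1},\bar\omega_j\}$, so
$$
\bar\omega_{j+1}\le\kappa\max\{\bar\omega_{j-1},\bar\omega_j\}.
$$
The same inequalities hold for all earlier steps. Plain steps occur in runs of length at most $s$, and each run follows two corrected steps. Therefore $\bar\omega_{j+1}\le\kappa^{s+1}\delta_0=\delta$.

Finally, multiplying (2.2) by $v_{j+1}^T$ gives
$$
b_j(1-\varepsilon)\le1+\varepsilon+1.1\delta+4N\delta^2+8.08\varepsilon,
$$
so $b_j\le1.1$. This proves $\mathrm H(j+1)$. ∎

The next result follows the reasoning of Simon [18, Theorem 4]; compare [12, Theorem 5.1]. We include a proof, which the zero diagonal makes short.

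**Theorem 4.4.** *Under the assumptions of Theorem 4.3 with $J=2m$, there is a skew-symmetric $E$ with*
$$
\|E\|_F\le24\sqrt m\,\varepsilon
$$
*such that the exact SSLBD process for $A+E$, started from $v_1/\|v_1\|$, produces the computed $b_1,\dots,b_{2m}$.*

*Let $\pm\mathrm i\sigma_1,\pm\mathrm i\sigma_2,\dots$ be the eigenvalue pairs of $A$, with $\sigma_1\ge\sigma_2\ge\dots\ge0$ and each pair listed once. Then the singular values $\theta_1\ge\dots\ge\theta_m$ of the computed $B_m$ satisfy*
$$
\theta_i\le\sigma_i+24\sqrt m\,\varepsilon,\qquad i=1,\dots,m. \tag{4.4}
$$

*Proof.* Write (2.2) as $AV_{2m}=V_NH+F$. Here $H$ is upper Hessenberg with subdiagonal entries $b_j$, and $\|F\|_F\le8\sqrt{2m}\,\varepsilon$.

Let $V_j=W_jR_j$ be the thin QR factorization with positive diagonal entries $r_{ii}$. We have $\|V_N^TV_N-I\|\le10^{-3}$ and $\|V_{j-1}^Tv_j\|^2\le N\delta^2\le\varepsilon/4$. Hence $|r_{jj}^2-1|\le2\varepsilon$. Now
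$$
AW_{2m}=W_N\,(R_NHR_{2m}^{-1})+FR_{2m}^{-1}.
$$
The matrix in parentheses is upper Hessenberg. Its subdiagonal entries $b_jr_{j+1,j+1}/r_{jj}$ differ from $b_j$ by at most $3\varepsilon$. Also, $\|FR_{2m}^{-1}\|_F\le9\sqrt{2m}\,\varepsilon$.

Complete $W_N$ to an orthogonal matrix $W$. By the last two estimates, there is a strictly lower triangular $\Delta$, with $\|\Delta\|_F\le12\sqrt{2m}\,\varepsilon$, that has the following property. For $j\le2m$, the part of column $j$ of $W^TAW-\Delta$ below the diagonal is $b_je_{j+1}$.

The matrix $W^TAW-\Delta+\Delta^T$ is skew-symmetric and has the same entries below the diagonal. Its $j$th column is therefore $b_je_{j+1}-b_{j-1}e_{j-1}$ for $j\le2m$. So $E=W(\Delta^T-\Delta)W^T$ has the required properties.

The compression of the Hermitian matrix $\mathrm i(A+E)$ to the range of $W_{2m}$ has eigenvalues $\pm\theta_i$. Cauchy's interlacing theorem and Weyl's inequality give (4.4). ∎

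Inequality (4.4) rules out the duplicates observed in [12]. For example, $\theta_2$ cannot approach $\sigma_1$ when $\sigma_1-\sigma_2$ is large compared with $\sqrt m\,\varepsilon$.

**Remark 2.** Ritz vectors remain available after step $2m$. For a unit coefficient vector $c$, use (3.4) and (3.5) with $c$ in place of $g_{2m}$. By (4.3), this gives $V_{2m}c$ up to $O(N^{3/2}\kappa^d\delta)$. It costs $d$ products, which is one product in the half-storage case.

## 5. Lower bounds on storage

### 5.1. The model and a basic lemma

A *scheme* starts with $v_1=e_1$ in memory and has four operations. It may

- store a linear combination of vectors in memory,
- store the product of $A$ with a vector in memory,
- erase a vector,
- *deliver* a copy of a vector in memory as the next of $v_2,\dots,v_N$.

Delivered copies cannot be read back, and $v_1$ counts as delivered. The scheme has *storage* $r$ if it never holds more than $r$ vectors.

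Its decisions and coefficients may be arbitrary functions of $m$, $\tau$, $\varepsilon$ and the entries of all vectors it has seen. It has no other access to $A$. Schemes are deterministic unless stated otherwise. The model contains Algorithm 1 as well as full, local, periodic, selective and partial reorthogonalization. It counts vectors rather than bits, and it does not allow vectors to be created entry by entry.

Only the products will be inexact. Put $\mathcal E_t=\operatorname{span}\{e_1,\dots,e_t\}$. We call the errors *triangular* if, for each $t$, a product with $x\in\mathcal E_t$ returns $Ax+f$ with $f\in\mathcal E_t$ and $\|f\|\le\varepsilon\|x\|$.

Fix $0<\tau\le1/8$, and put
$$
L=\Bigl\lceil\frac{\log(1/\varepsilon)}{\log(1/(2\tau))}\Bigr\rceil .
$$
Let $\mathcal A(\tau)$ be the family of matrices of order $n=2m+2$ given by $Ae_i=a_ie_{i+1}-a_{i-1}e_{i-1}$, where $a_0=a_n=0$ and, for $0<i<n$,
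$$
a_i=\tau\quad(i\text{ even}),\qquad a_i\in\{1/4,\,3/4\}\quad(i\text{ odd}).
$$
Their singular values lie in $[1/8,1]$. Their exact recurrence coefficients are $b_i=a_i\ge\tau$.

At any moment, the *front* is the least $t$ such that all vectors produced so far lie in $\mathcal E_t$. A product made at front $t$ is *advancing* if its input has a nonzero $t$th entry, and *idle* otherwise. Under triangular errors, an advancing product raises the front by one and an idle product leaves it unchanged.

Nothing that the scheme sees depends on $a_t$ before the advancing product at front $t$. We may therefore choose $a_t$ after seeing the input of that product. The resulting run is the run of the scheme on the matrix that is finally obtained.

**Lemma 5.1.** *Let $j$ be even, and let $k\ge0$ and $i\ge1$ be integers with*
$$
(k+2)(r+1)<j,\qquad t_*:=j+2i-1\le N.
$$
*Suppose that a scheme with storage $r$ is about to make the advancing product at front $j$. Then one can choose a unit vector $\xi\in\mathcal E_j$, and $a_t\in\{1/4,3/4\}$ for odd $t$ with $j<t<t_*$, so that the following holds.*

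*Let this product and the subsequent ones be computed with $\tilde A=A+\varepsilon\xi e_j^T$. Consider any moment at which the front is $t_*$ and at most $k$ of these products have been idle. Then every matrix $V$ with $t_*$ columns, all of them vectors produced so far, satisfies*
$$
\operatorname{cond}(V)\ge2\varepsilon(2\tau)^{-i}.
$$

*Proof.* Let $A_j$ be the leading $j\times j$ block of $A$, acting on $\mathcal E_j$. It is already fixed. Let $\mathcal F_1$ be spanned by $e_j$ and the vectors now in memory, and put
$$
\mathcal F_l=\mathcal F_1+A_j\mathcal F_1+\dots+A_j^{l-1}\mathcal F_1 .
$$
Since $\dim\mathcal F_{k+2}\le(k+2)(r+1)<j$, there is a unit vector $\xi\in\mathcal E_j$ orthogonal to $\mathcal F_{k+2}$.

*The vectors that the scheme can reach.* We construct vectors $u_t=e_t+c_t$ with $c_t\in\mathcal E_j$. Write $\mathcal U_t=\operatorname{span}\{u_{j+1},\dots,u_t\}$ and $\mathcal U_j=\{0\}$.

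Let $x^0\in\mathcal F_1$ be the present input, scaled to have $j$th entry 1. Put $c_j=0$ and $u_{j+1}=\tilde Ax^0/\tau$, so that
$$
c_{j+1}=(A_jx^0+\varepsilon\xi)/\tau. \tag{5.1}
$$
For every $c\in\mathcal E_j$,
$$
\tilde Ac-A_jc=(e_j^Tc)(\tau e_{j+1}+\varepsilon\xi)=(e_j^Tc)(\tau u_{j+1}-A_jx^0)\in\mathcal F_2+\mathcal U_{j+1}. \tag{5.2}
$$
We claim that, at front $t>j$ and after $l\le k$ idle products,

- (a) all vectors in memory lie in $\mathcal F_{l+1}+\mathcal U_t$;
- (b) $\tilde A\,\mathcal U_{t-1}\subset\mathcal F_{l+2}+\mathcal U_t$.

Both statements hold for $t=j+1$ and $l=0$, and linear combinations preserve them. By (b) and (5.2),
$$
\tilde A(\mathcal F_{l+1}+\mathcal U_{t-1})\subset\mathcal F_{l+2}+\mathcal U_t. \tag{5.3}
$$
In a vector of $\mathcal F_{l+1}+\mathcal U_t$, the coefficient of $u_h$ is the $h$th entry of that vector. An idle input therefore lies in $\mathcal F_{l+1}+\mathcal U_{t-1}$. By (5.3), the claim then persists with $l+1$ in place of $l$.

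An advancing input, after scaling, is $x=u_t+x'$ with $x'\in\mathcal F_{l+1}+\mathcal U_{t-1}$. We have
$$
\tilde Au_t=a_te_{t+1}-a_{t-1}(u_{t-1}-c_{t-1})+\tilde Ac_t,
$$
where $u_{t-1}$ lies in $\mathcal U_t$, or in $\mathcal F_1$ if $t=j+1$. By (5.2) and (5.3), there is $o_t\in\mathcal F_{l+2}$ such that
$$
\tilde Ax\in a_te_{t+1}+w_t+\mathcal U_t,\qquad w_t=A_jc_t+a_{t-1}c_{t-1}+o_t. \tag{5.4}
$$
The vector $\tilde Ax-a_te_{t+1}$ does not depend on $a_t$. Neither does $w_t$, which is its $\mathcal E_j$-component in the direct sum $\mathcal E_j\oplus\mathcal U_t$. Define $c_{t+1}=w_t/a_t$. Then $\tilde Ax\in\mathcal U_{t+1}$ and
$$
\tilde Au_t=\tilde Ax-\tilde Ax'\in\mathcal F_{l+2}+\mathcal U_{t+1}.
$$
This proves the claim.

*The choice of coefficients.* Put $\varphi_t=\xi^Tc_t$. By (5.1), $\varphi_{j+1}=\varepsilon/\tau$. Let $t>j$ be odd, and apply $\xi^T$ to the formula for $w_{t+1}$ in (5.4). As long as at most $k$ products have been idle, $\xi^To_{t+1}=0$. Therefore
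$$
\tau\varphi_{t+2}=\psi_t/a_t+a_t\varphi_t,\qquad \psi_t=\xi^TA_jw_t. \tag{5.5}
$$
Both $\psi_t$ and $\varphi_t$ are determined before $a_t$ is chosen. The function $\chi(a)=\psi_t/a+a\varphi_t$ satisfies
$$
\tfrac34\chi(\tfrac34)-\tfrac14\chi(\tfrac14)=\tfrac12\varphi_t .
$$
So one of the two admissible values of $a_t$ gives $|\chi(a_t)|\ge|\varphi_t|/2$, and we choose it. Then $|\varphi_{t+2}|\ge|\varphi_t|/(2\tau)$, whence $|\varphi_{t_*}|\ge2\varepsilon(2\tau)^{-i}$. If more than $k$ products become idle, the remaining coefficients are chosen arbitrarily.

*The condition number.* Put $\nu=\sum_{h=j+1}^{t_*}\varphi_he_h$. A vector $y\in\mathcal F_{k+1}+\mathcal U_{t_*}$ satisfies $\nu^Ty=\xi^Ty$. A vector $y\in\mathcal E_j$ satisfies $\nu^Ty=0$. Every vector produced so far is of one of these two kinds, so
$$
\|V^T\nu\|\le\|V^T\xi\|\le\|V\|.
$$
The $t_*$ columns of $V$ and the vector $\nu$ all lie in $\mathcal E_{t_*}$. Hence $\sigma_{\min}(V)\|\nu\|\le\|V^T\nu\|$, and $\operatorname{cond}(V)\ge\|\nu\|\ge|\varphi_{t_*}|$. ∎

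### 5.2. Schemes without extra products

**Theorem 5.2.** *Let a scheme with storage $r\le m-2$ make at most $2m$ products. There are $A\in\mathcal A(\tau)$ and a unit vector $\xi\in\mathcal E_{2r+4}$ such that, when all products are computed with $A+\varepsilon\xi e_{2r+4}^T$,*
$$
\operatorname{cond}(V_N)\ge2\varepsilon\,(2\tau)^{-(m-r-1)}.
$$
*Consequently, a scheme with at most $2m$ products that guarantees $\operatorname{cond}(V_N)<2$ on $\mathcal A(\tau)$ under triangular errors must have storage $r\ge m-L$.*

*Proof.* Put $j=2r+4$, and set $a_t=3/4$ for odd $t<j$. The perturbation has no effect before the advancing product at front $j$. At that product, apply Lemma 5.1 with $k=0$ and $i=m-r-1$, so that $t_*=N$. Anything that is never specified may be chosen arbitrarily.

If the front does not reach $N$, then $V_N$ has dependent columns. If it does, all $2m$ products were advancing, and the lemma gives the bound. For $r\le m-L-1$, the bound is at least 2. ∎

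Short recurrences are known for low-rank departures from symmetry when the low-rank factors are supplied [3]. There is no conflict with Theorem 5.2, because $\xi$ is not supplied to the scheme.

The exponential growth also occurs for data that are independent of the scheme's decisions, at least when $\tau<1/16$.

**Corollary 5.3.** *Let $r\le m-2$. Draw the $a_t$ with odd $t$ independently and uniformly from $[1/4,3/4]$, and draw $\xi$ independently and uniformly from the unit sphere of $\mathcal E_{2r+4}$. Compute all products with $A+\varepsilon\xi e_{2r+4}^T$. For every possibly randomized scheme with storage $r$ and at most $2m$ products, and for every $0<\eta<1/2$,*
$$
\Pr\Bigl[\operatorname{cond}(V_N)\ge\eta^3m^{-1/2}\varepsilon\,(16\tau)^{-(m-r-1)}\Bigr]\ge1-2\eta .
$$

*Proof.* Fix the random choices of the scheme and repeat the proof of Lemma 5.1 with $j=2r+4$ and $k=0$. This time define $\varphi_t=\hat\xi^Tc_t$, where $\hat\xi\in\mathcal E_j$ is a unit vector orthogonal to $\mathcal F_2$ and independent of $\xi$. If the scheme makes an idle product or stops early, then $V_N$ has dependent columns, and we set the remaining $|\varphi_t|$ to infinity.

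Relation (5.5), with $\hat\xi$ in place of $\xi$, and the bound $\operatorname{cond}(V_N)\ge|\varphi_N|$ remain valid. Now $\varphi_{j+1}=\varepsilon\hat\xi^T\xi/\tau$. The density of $\hat\xi^T\xi$ is at most $\sqrt{j/(2\pi)}$, so $|\hat\xi^T\xi|\ge\eta/\sqrt j$ with probability at least $1-\eta$.

Let $a_*=\max\{0,-\psi_t/\varphi_t\}^{1/2}$. Then $|\psi_t/a+a\varphi_t|\ge|\varphi_t|\,|a-a_*|$ for $a>0$. Conditionally on the past, $\mathbb E|a_t-a_*|^{-1/2}\le4$. Hence
$$
\mathbb E\bigl[|\varphi_{t+2}|^{-1/2}\bigm|\text{past}\bigr]\le(16\tau)^{1/2}|\varphi_t|^{-1/2}.
$$
By Markov's inequality, $|\varphi_N|\ge\eta^2(16\tau)^{-(m-r-2)}|\varphi_{j+1}|$ with probability at least $1-\eta$. Combine the two events and use $j\le2m$. ∎

For a symmetric matrix, the analogue of (3.2) contains the next diagonal coefficient, which is unknown before the product. The following theorem shows that no scheme can avoid this obstacle.

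**Theorem 5.4.** *Let a scheme with storage $r\le2m-2$ make at most $2m$ products. There are a symmetric tridiagonal $A$ of order $2m+2$, with diagonal entries $\pm1/2$ and off-diagonal entries $\tau$, and a unit vector $\xi\in\mathcal E_{r+2}$ such that, when all products are computed with $A+\varepsilon\xi e_{r+2}^T$,*
$$
\operatorname{cond}(V_N)\ge2\varepsilon\,(2\tau)^{-(2m-r-1)}.
$$
*Consequently, guaranteeing $\operatorname{cond}(V_N)<2$ for these matrices and errors requires storage $r\ge2m-L$.*

*Proof.* As before, we may assume that there are $2m$ products and that all are advancing. Put $j=r+2$. Denote the diagonal entries by $\alpha_t$, and set $\alpha_1=\dots=\alpha_j=1/2$.

Define $\mathcal F_l$ and $x^0$ as in Lemma 5.1. Since $\dim\mathcal F_1<j$, there is a unit vector $\xi\in\mathcal E_j$ orthogonal to $\mathcal F_1$. Choose its sign so that $\xi^TA_jx^0\ge0$. Then (5.1) gives $\varphi_{j+1}\ge\varepsilon/\tau$.

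Relation (5.2) is unchanged, and for $t>j$,
$$
\tilde Au_t=\tau e_{t+1}+\alpha_t(u_t-c_t)+\tau(u_{t-1}-c_{t-1})+\tilde Ac_t .
$$
The induction for (a) and (b), with $l=0$, now gives
$$
\tau c_{t+1}=w_t-\alpha_tc_t,\qquad w_t=A_jc_t-\tau c_{t-1}+o_t,
$$
where $w_t$ is determined before $\alpha_t$ is chosen. One of the values $\alpha_t=\pm1/2$ gives $|\varphi_{t+1}|\ge|\varphi_t|/(2\tau)$. With these choices, $|\varphi_N|\ge2\varepsilon(2\tau)^{-(N-j)}$.

For $k=0$, the last part of the proof of Lemma 5.1 uses only $\xi\perp\mathcal F_1$. It therefore gives $\operatorname{cond}(V_N)\ge|\varphi_N|$. ∎

### 5.3. The price of smaller storage

Assign *level* 1 to $v_1$. A linear combination has the largest level of its terms, and a product raises the level by one. A scheme is *in order* if, for each $j\le N$, it multiplies no vector of level at least $j$ before it has delivered $v_j$. Such a scheme may make any number of auxiliary products, but it does not run ahead of its output.

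A scheme is *reliable* if $\operatorname{cond}(V_N)<2$ for every $A\in\mathcal A(\tau)$ and all triangular errors.

**Theorem 5.5.** *Let a reliable in-order scheme have storage $r\le m-2$ and make at most $2m+K$ products. Then*
$$
K\ge\max\Bigl\{\ell,\ \frac{L\,\ell(\ell-1)}{r+1}\Bigr\},\qquad \ell=\Bigl\lfloor\frac{m-r-1}{L}\Bigr\rfloor .
$$

*Proof.* Under triangular errors, a vector of level $t$ lies in $\mathcal E_t$. Since the scheme is in order, the front is at most $t$ when $v_t$ is delivered. Since it is reliable, the front is then exactly $t$.

For $h=0,\dots,\ell-1$, put
$$
j_h=2r+4+2Lh,\qquad t_h=j_h+2L-1\le N,\qquad k_h=\Bigl\lceil\frac{j_h}{r+1}\Bigr\rceil-3\ge0 .
$$
Then $(k_h+2)(r+1)<j_h$. Let the $h$th window extend from the advancing product at front $j_h$ to the delivery of $v_{t_h}$. These windows are disjoint.

Within the $h$th window, choose errors and coefficients by Lemma 5.1 with $(j,k,i)=(j_h,k_h,L)$. Outside the windows, use exact products and arbitrary admissible coefficients.

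If the $h$th window contained at most $k_h$ idle products, we would have $\operatorname{cond}(V_N)\ge\operatorname{cond}(V_{t_h})\ge2$. It therefore contains at least
$$
k_h+1\ge\max\{1,\ 2Lh/(r+1)\}
$$
idle products. At least $2m$ products are advancing, so summing over $h$ completes the proof. ∎

Algorithm 1 matches these bounds in the following sense.

**Corollary 5.6.** *Let $0<\tau\le1/8$.*

*(i) If $10^4N^2(10/\tau)^7\varepsilon\le1$, then the least storage of a reliable scheme with $2m$ products lies between $m-L$ and $m+6$.*

*(ii) Suppose that*
$$
10^8N^4\varepsilon\le1,\qquad m\ge10L,\qquad \max\{400m/L,\ 8\sqrt m\}\le r\le m/2.
$$
*Then the least number $K(r)$ of extra products of a reliable in-order scheme with storage $r$ satisfies*
$$
\frac{m^2}{32\,Lr}\le K(r)\le\frac{1700\,m^2}{Lr}.
$$

*Proof.* By (3.1) and induction, the vector $y$ at step $j$ of Algorithm 1 is zero or has level at most $(j-D+2)+(d-1)<j$. So $v_j$ has level at most $j$, and the algorithm is in order.

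Assume (4.1) with $\kappa=10/\tau$. We show that the computed $b_j$ are at least $\tau/2$ on $\mathcal A(\tau)$ under triangular errors. Suppose this holds before step $j$. Theorem 4.3, with threshold $\tau/2$, gives $\sigma_{\min}(V_j)\ge0.99$. As $V_j$ is upper triangular, $|e_j^Tv_j|\ge0.99$. The $(j+1)$st entry of $w$ is $a_je_j^Tv_j$, so $b_j\ge0.99\tau$. Thus Theorem 4.3 applies to the whole run, and the algorithm is reliable.

Part (i) now follows from Theorem 5.2 and from (3.6) with $d=1$ and $s=0$.

For (ii), take $d=\lfloor4m/r\rfloor$ and $s=\lfloor L/100\rfloor$. The hypotheses imply $d\le s$, $L\ge800$ and $r\ge128$. Hence $8(5d+2s+2)\le L-1$. Since $10/\tau\le(2\tau)^{-4}$,
$$
\kappa^{5d+2s+2}\le(2\tau)^{-(L-1)/2}\le\varepsilon^{-1/2},
$$
and (4.1) follows. By (3.6), the storage is at most $r/2+8m/r+5\le r$. The number of extra products is at most
$$
\frac{8m}{r}\Bigl(\frac{200m}{L}+1\Bigr)\le\frac{1700\,m^2}{Lr}.
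$$
For the lower bound, use Theorem 5.5 with $\ell-1\ge m/(4L)$ and $r+1\le2r$. ∎

For example, fix $\tau$, put $\varepsilon=m^{-5}$ and let $m\to\infty$, so that $L=\Theta(\log m)$. Without extra products, the required fraction of the basis tends to $1/2$ on the skew-symmetric family and to 1 on the symmetric family. On the skew-symmetric family, an in-order scheme can store any fixed fraction below $1/4$ at the optimal price of $\Theta(m/\log m)$ extra products.

## 6. Conclusions

Away from breakdown and at sufficiently high precision, the orthogonality and biorthogonality of the SSLBD process can be maintained with half of its vectors and no extra products. The computed bidiagonal matrix is then exact for a nearby skew-symmetric matrix. Among schemes based on products and linear combinations that make no extra products, this storage is optimal in the worst case up to $L+6$ vectors. No comparable saving is possible for general symmetric matrices. The difference comes from the diagonal of the projected matrix, which is known in advance in the skew-symmetric case.

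The constants in (4.1) and Corollary 5.6 have not been optimized and do not certify typical double precision runs. We report no numerical experiments, and we have not analyzed near-breakdown or implicit restarting. The lower bounds concern the delivery of a well-conditioned basis, so they do not restrict methods that compute a few eigenvalues without one. Whether Theorem 5.5 holds for schemes that are not in order remains open.
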